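# THE COLUMN-CIRCULAR SUBSETS-SELECTION PROBLEM WITH NON-NEGATIVE INTEGER COVER PENALTIES: A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of selecting a least-cost collection of arcs of a circle when each element pays a penalty that depends on how many selected arcs cover it. The penalties are non-negative multiples of functions from a fixed finite set. These functions are non-negative, integer-valued, polynomially bounded and efficiently computable, but otherwise arbitrary.

We determine which sets give a tractable problem. If all the functions are eventually convex, or if each is eventually the sum of a linear function and a function of period two, an optimal selection can be found in randomized pseudo-polynomial time. For every other set there is no such algorithm, even for column-interval matrices, unless the randomized Exponential Time Hypothesis fails. The algorithm is deterministic and polynomial for eventually convex penalties on column-interval matrices, and for eventually affine penalties on column-circular matrices.

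We also treat the model in which each element has its own demand and pays for the deviation from it. There, the column-interval problem is polynomial if all the functions are convex or all have period two, and is strongly NP-hard otherwise.

**Key words:** Complexity, Dichotomy, Circular ones, Cyclic staffing, Networks, Pfaffians, Set-covering.

## 1- Introduction

Let the elements $1,\dots,m$ be placed in this order around a circle, and let $A$ be an $m\times n$ binary matrix whose columns represent subsets of these elements. We call $A$ *column-circular* if each subset is an arc of the circle, and *column-interval* if each subset is an interval of $1,\dots,m$. Interval matrices count as circular, and rows and columns may be repeated. For a binary vector $x$, the number $t_i=(Ax)_i$ is the *cover count* of element $i$.

A *penalty function* is a function $g:\mathbb N\to\mathbb N$, where $\mathbb N=\{0,1,2,\dots\}$, such that $g(t)$ is bounded by a polynomial in $t$ and can be computed in time polynomial in $t$. Fix a finite set $\Gamma$ of penalty functions. An instance consists of a matrix $A$, an integer vector $c$ and, for each element, a weight $w_i\in\mathbb N$ and a function $g_i\in\Gamma$. The problem is

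$$\text{Min}\ \Big\{cx+\sum_{i=1}^m w_i\,g_i\big((Ax)_i\big)\ \Big|\ x\text{ binary}\Big\}.\tag{1}$$

We denote it by CCSSP($\Gamma$) for column-circular matrices and by CISSP($\Gamma$) for column-interval matrices.

The subsets-selection problem of Boctor and Renaud¹ is

$$\text{Min}\ \{cx+uy+vz\mid x,y\text{ binary},\ z\ge0,\ Ax+Iy-Iz=1\}.\tag{2}$$

It contains set-partitioning, set-covering and set-packing. In (2), element $i$ pays $v_i(t_i-1)+(u_i+v_i)y_i$, and $y_i$ is free unless $t_i=0$. With integer data, the terms $v_it_i$ can be moved into $c$. Thus (2) is the case of (1) in which $\Gamma$ contains only the indicator function of $t=0$ and $w_i=\max(u_i+v_i,0)$.

In staffing applications each element has its own demand $b_i$. The *problem with demands* is

$$\text{Min}\ \Big\{cx+\sum_{i=1}^m w_i\,g_i\big((Ax)_i-b_i\big)\ \Big|\ x\text{ binary}\Big\}.\tag{3}$$

Here the members of $\Gamma$ map $\mathbb Z$ to $\mathbb N$, with the same conditions in terms of $|t|$, and the demands are integers written in unary.

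Boctor and Renaud showed that (2) is polynomial on circular matrices when the optimal solution satisfies a special condition. This paper answers the general question behind that result: for which penalties does the circular or interval structure make the selection problem tractable?

Say that $g$ is

- *convex from $d$* if $g(t)+g(t+2)\ge 2g(t+1)$ for all $t\ge d$;
- *affine from $d$* if equality holds there for all $t\ge d$;
- *alternating from $d$* if $g(t+2)-g(t)$ is the same for all $t\ge d$.

The word *eventually* means "from some $d$". An algorithm is *randomized pseudo-polynomial* if it returns an optimal solution with probability at least $2/3$, in time polynomial in $m$, $n$ and the largest of the numbers $|c_j|$ and $w_i$. Table 1 gives the classification of problem (1). Its last line assumes the randomized Exponential Time Hypothesis (ETH).

**Table 1:** Complexity of problem (1)

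| Members of $\Gamma$ | Column-interval | Column-circular |
|---|---|---|
| all eventually affine | polynomial | polynomial |
| all eventually convex | polynomial | randomized pseudo-polynomial |
| all eventually alternating | randomized pseudo-polynomial | randomized pseudo-polynomial |
| any other $\Gamma$ | not randomized pseudo-polynomial | not randomized pseudo-polynomial |

The dividing line therefore does not depend on the penalties of small cover counts. Apart from convexity, parity is the only source of tractability, and the two cannot be mixed.

## 2- Some applications

In the petal method for vehicle routing, studied by Ryan et al.², the elements are customers in angular order and the columns are candidate routes. Problem (1) allows any schedule of prices for repeated visits. In cyclic staffing, studied by Bartholdi et al.³, the elements are periods and the columns are shifts. Problem (3) then prices shortage and surplus, for example by a fixed charge for each understaffed period.

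A third example is the selection of connections on a ring in which a link carrying $t$ connections needs $\lceil t/q\rceil$ devices. For $q=2$ this penalty is alternating, and it remains eventually alternating if we add a charge for opening a link. For each $q\ge3$ the problem is strongly NP-hard (Corollary 2.1).

Several particular penalties have been studied before. Convex penalties on interval matrices lead to network flows, by the transformation of Veinott and Wagner⁴. Manurangsi and Sornat⁵ treat an objective of this kind in committee elections. On circular matrices, Hochbaum and Levin⁶ related covering with general demands to exact matching, for which Mulmuley et al.⁷ gave a randomized algorithm. Du⁸ has announced a deterministic algorithm for bipartite exact matching, which we do not use.

On the negative side, Alimi et al.⁹ and Zhou et al.¹⁰ recently proved NP-hardness for interval multicover problems in which a point counts only when its demand is met. Their models limit the number of intervals instead of pricing them, and are close relatives of the fixed-charge case of (3). We know of no earlier classification over all penalties for interval or circular matrices. For incidence matrices of graphs, the analogous question about permitted cover counts is the general factor problem of Cornuéjols¹¹.

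The proofs borrow several ideas. Basing a dichotomy on the hardness of finding cliques of fixed size follows Grohe¹². Our clique network is in the spirit of the constrained flows of Sahni¹³ and the acyclic networks of Slivkins¹⁴. Dynamic programming over the lightly used cuts of a chain appears in Traub and Vygen¹⁵ and Zenklusen¹⁶. Expressing a sum over even subgraphs as a Pfaffian goes back to Kasteleyn¹⁷, and Geelen and Kapadia¹⁸ used Pfaffians for joins with parity constraints.

## 3- Problem Classification

This section states the two main results and proves their hardness parts. The algorithms are given in Section 4.

**Theorem 1:** Let $\Gamma$ be a finite set of penalty functions.

(a) If all members of $\Gamma$ are eventually convex, or all are eventually alternating, then CCSSP($\Gamma$) has a randomized pseudo-polynomial algorithm. There is a deterministic polynomial algorithm for CISSP($\Gamma$) if all members are eventually convex, and for CCSSP($\Gamma$) if all are eventually affine.

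(b) In every other case, CISSP($\Gamma$) has no randomized pseudo-polynomial algorithm unless the randomized ETH fails.

**Theorem 2:** Let $\Gamma$ be a finite set of penalty functions on $\mathbb Z$.

(a) If all members are convex, or all satisfy $g(t+2)=g(t)$ for every $t$, then problem (3) is polynomial on column-interval matrices and randomized pseudo-polynomial on column-circular matrices.

(b) In every other case, problem (3) is strongly NP-hard on column-interval matrices.

The randomized ETH states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\delta\nu})$. We use the following standard consequence (see Impagliazzo et al.¹⁹ and Chen et al.²⁰).

**(H)** There is no constant $C$ such that, for every fixed $k$, some bounded-error algorithm decides in time $O(|V|^C)$ whether a graph $(V,E)$ has a clique of size $k$.

The algorithm and the constant hidden in the $O$ may depend on $k$.

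A *composite penalty* is a function

$$\varphi(t)=\lambda t+\sum_r w_r\,g_r(t+a_r)+\text{constant},$$

with integer coefficients, $g_r\in\Gamma$, $w_r\ge1$ and $a_r\ge0$. In the problem with demands, the $a_r$ may also be negative. The *size* of $\varphi$ is $|\lambda|+\sum_r(w_r+|a_r|)$.

**Proposition 1:** A column-interval instance with composite penalties can be transformed into an ordinary one whose optimal value differs by a known constant. The dimensions and numbers of the new instance are polynomial in those of the old one and in the sizes of the penalties.

**Proof:** Replace each row by consecutive copies, one for each term $w_rg_r(t+a_r)$, and add $\lambda$ to the cost of every column covering the row. In problem (3), give the copy the demand $-a_r$. In problem (1), add $a_r$ columns that cover only this copy, each of cost

$$-1-w_r\max_{0\le s\le n+a_r}g_r(s).$$

Selecting one more such column always lowers the objective, so every optimal solution selects all of them. □

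Both reductions below use the same layout. Place the nodes of an acyclic network on a line, in topological order. Create an *inner row* at each node and a *gap row* between any two consecutive nodes. Each arc becomes the column covering all rows strictly between the inner rows of its two ends.

Suppose that a selection contains $\mathrm{in}(v)$ arcs entering $v$ and $\mathrm{out}(v)$ arcs leaving it, and that the cover count of the gap before $v$ is $t$. Then

$$\text{the inner row of }v\text{ has count }t-\mathrm{in}(v),\quad\text{and the next gap has count }t-\mathrm{in}(v)+\mathrm{out}(v).\tag{4}$$

The counts before the first node and after the last node are zero.

To impose flow conservation we need penalties that hold a count at a given height. For $1\le k\le n$, a *$(k,n)$-anchor* is a composite penalty $\varphi$ such that $\varphi(t)\ge\varphi(k)$ for $0\le t\le n$, with strict inequality when $0<|t-k|\le2$.

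We also need a composite penalty $\psi$ such that

$$\psi(k-2)=\psi(k)<\psi(k-1).\tag{5}$$

If $f\in\Gamma$ satisfies $f(p)+f(p+2)<2f(p+1)$, we may take

$$\psi(t)=2f(t+p-k+2)-\big(f(p+2)-f(p)\big)t.\tag{6}$$

This requires $p\ge k-2$ in problem (1). In problem (3) any $p$ will do.

**Proposition 2:** Let $G=(V,E)$ be a graph and let $k\ge2$. There is a number $n=O(k^2|V|^2)$ with the following property. Given $(h,n)$-anchors $\varphi_h$ for $h=1,\dots,k$ and a composite penalty satisfying (5), one can construct a column-interval instance whose optimal value tells whether $G$ has a clique of size $k$. The construction time and all numbers are polynomial in $n$ and in the sizes of these penalties.

**Proof:** List the pairs $\{i,j\}\subseteq\{1,\dots,k\}$ in any order. Each index occurs in $k-1$ pairs. The network has the following nodes and arcs.

- There is a node $P(i,v,s)$ for each $1\le i\le k$, $v\in V$ and $0\le s\le k-1$.
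- For each $i$, a source of supply 1 has arcs to all the nodes $P(i,v,0)$, and a sink of demand 1 has arcs from all the nodes $P(i,v,k-1)$.
- Let $i<j$, and suppose that $\{i,j\}$ is the $s$-th pair containing $i$ and the $s'$-th pair containing $j$. For each ordered pair $(u,v)$ of adjacent vertices there is a *link*. It has arcs from $P(i,u,s-1)$ and $P(j,v,s'-1)$, and arcs to $P(i,u,s)$ and $P(j,v,s')$.

The network is acyclic. Call a binary flow meeting the supplies and demands *valid* if every link carries 0 or 2 units.

A clique gives a valid flow in which every node other than a link carries at most one unit. Conversely, a valid flow uses all four arcs of a link or none. Hence the flow through $P(i,v,s)$ does not depend on $s$, and for each $i$ it is positive for exactly one vertex $v_i$. The link used for the pair $\{i,j\}$ shows that $v_i$ and $v_j$ are adjacent. So a valid flow exists if and only if $G$ has a clique of size $k$.

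Replace each node other than a link by two binary trees with a common root, one merging its incoming arcs and the other splitting its outgoing arcs. The root keeps the supply or demand. The equivalence is preserved, and all in-degrees and out-degrees are now at most 2. Let $n$ be the number of arcs.

Lay the network out with the sources first and the sinks last. The *height* of a gap is the total supply minus the total demand to its left. It lies between 1 and $k$, and it equals $k$ next to every link. Assign the penalties as follows.

- A gap of height $h$ receives $M(\varphi_h(t)-\varphi_h(h))$.
- The inner row of a link receives $\psi(t)-\psi(k)$.
- All other penalties and costs are zero.

Choose $M$ larger than the number of links times $\max_{0\le t\le n}|\psi(t)-\psi(k)|$.

A valid flow has value 0. Conversely, consider a selection of value at most 0. By the choice of $M$, every gap has zero penalty. We claim that the count of every gap equals its height. If this holds before a node, then by (4) the count after the node is within 2 of the next height. The anchor forces equality, and the claim follows from left to right.

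The selection is therefore a flow with the required supplies and demands. The inner row of each link has count $k$, $k-1$ or $k-2$, so (5) shows that the flow is valid. Proposition 1 completes the proof. □

It remains to find anchors for an arbitrary penalty function. Say that $g$ *has anchors* if, for each fixed $k$ and all $n\ge k$, a $(k,n)$-anchor can be built from $g$ with size and construction time at most $C_kn^C$. Here $C$ must not depend on $k$, and the construction may use finitely many constants that depend on $k$.

**Proposition 3:** Every penalty function $g$ on $\mathbb N$ satisfies one of the following.

(i) It has anchors.

(ii) It is eventually affine.

(iii) There is an affine function $\ell$ such that, for all large $t$, we have $g(t)=\ell(t)$ on one parity class and $g(t)>\ell(t)$ on the other.

**Proof:** Fix $k\ge1$. We either construct $(k,n)$-anchors of size $O(n)$ or derive (ii) or (iii). This suffices, because (ii) and (iii) do not involve $k$.

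*Step 1.* Suppose that there are an integer $p\ge k$ and a real number $\sigma$ such that

$$g(t)-\sigma t\ge g(p)-\sigma p\quad\text{for all }t\ge p-k,\text{ with strict inequality for }t<p.\tag{7}$$

Replace $\sigma$ by a slightly smaller rational number $\sigma'$, with denominator $D$. The $k$ strict inequalities remain strict, and those with $t>p$ become strict. Then $Dg(t+p-k)-D\sigma't$ is a $(k,n)$-anchor for every $n$. From now on we assume that (7) has no solution.

*Step 2.* Let $\lambda=\liminf g(t)/t\ge0$. For $\sigma<\lambda$, the function $g(t)-\sigma t$ tends to infinity, so it has a first minimizer on each half-line $t\ge a$. This minimizer is less than $a+k$, since otherwise it would solve (7).

It follows that $\lambda$ is finite, because for large $\sigma$ the value at $a+k$ is below all the values at $a,\dots,a+k-1$. Put

$$h(t)=g(t)-\lambda t,\qquad h^*(a)=\inf_{t\ge a}h(t).$$

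As $\sigma$ increases to $\lambda$ along a sequence, one of the $k$ possible minimizers occurs infinitely often. Passing to the limit shows that $h^*(a)$ is attained at a point of $[a,a+k-1]$.

*Step 3.* The function $h^*$ is non-decreasing. Each difference $h^*(a+1)-h^*(a)$ is an integer minus $\lambda j$, with $|j|\le k$. The positive numbers of this form are bounded below by some $\delta>0$.

Moreover $h^*\le h$ and $\liminf h(t)/t=0$, so $h^*$ does not grow linearly. It is therefore constant on arbitrarily long stretches. An equality $h^*(a)=h^*(a+k)$ gives two distinct points with the same value of $h$, so $\lambda$ is rational. Let $D$ be its denominator. Then $Dh$ is integer-valued.

*Step 4.* Suppose that $h^*$ is not eventually constant. The end of a long constant stretch is a point $p$ with $h^*(p-k)=h^*(p)<h^*(p+1)$. Then $h(t)\ge h(p)$ for $t\ge p-k$, and $Dh(t)\ge Dh(p)+1$ for $t>p$. Hence

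$$(n+1)\,D\,h(t+p-k)-t$$

has $k$ as its unique minimizer on $[0,n]$, and is an anchor.

*Step 5.* Suppose that $h^*$ is eventually equal to a constant $h_0$. The integer-valued function $\bar h=D(h-h_0)$ is eventually non-negative, and its zero set $Z$ is infinite.

Suppose that, for each $j\in\{-2,-1,1,2\}$, there are arbitrarily large $p_j\in Z$ with $p_j+j\notin Z$. For large enough choices, $\sum_j\bar h(t+p_j-k)$ is an anchor.

Otherwise there is such a $j$ for which $p+j\in Z$ for all large $p\in Z$. The same then holds for $j=2$ or $j=-2$. In either case, each parity class is eventually contained in $Z$ or eventually disjoint from $Z$. Since $Z$ is infinite, this gives (ii) or (iii). □

**Corollary 3.1:** A penalty function either has anchors or is eventually affine on each of the two parity classes.

**Proof:** Only case (iii) needs an argument. For a large $a$ of suitable parity, the composite penalty $\pi(t)=2(g-\ell)(t+a)$ is zero when $t\equiv k\pmod 2$ and is at least 1 otherwise.

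Let $r\in\{0,1\}$ represent the class on which $g>\ell$, and apply Proposition 3 to $g'(s)=g(2s+r)$. If $g'$ is eventually affine, we are done. In cases (i) and (iii) there is a composite penalty $\varphi'$, built from $g'$, that is minimized on $[0,n]$ at $\lceil k/2\rceil$ and not at the neighbouring points. In case (iii) it is constructed in the same way as $\pi$.

Put $e=k\bmod2$. For $t\equiv k\pmod2$, the function $2\varphi'((t+e)/2)$ agrees with a composite penalty $\chi(t)$ built from $g$, because

$$g'\big((t+e)/2+a\big)=g(t+e+2a+r).$$

If $M$ exceeds the difference between the largest and smallest values of $\chi$ on $[0,n]$, then $M\pi+\chi$ is a $(k,n)$-anchor. Its size is at most $C_kn^C$, since $g$ is polynomially bounded. □

The corollary leaves functions such as $g(t)=t\cdot(t\bmod2)$. These need a different reduction.

**Proposition 4:** If $g$ is eventually affine on each parity class and the two slopes differ, then CISSP($\{g\}$) is strongly NP-hard.

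**Proof:** Let the slopes be $\alpha<\alpha'$. They are multiples of $1/2$. Put $\theta=2(\alpha'-\alpha)$, and take a large $a$ in the class of slope $\alpha$. Up to additive constants, the composite penalties $2g(t+a)-2\alpha t$ and $2g(t+a+1)-2\alpha't$ are

$$\pi(t)=(t\bmod2)(\gamma+\theta t),\qquad\rho(t)=(t\bmod2)(\gamma'-\theta t).$$

Here $\gamma$ and $\gamma'$ are integers, and $\gamma>0$ because $a$ is large.

Given a graph $G$, orient its edges arbitrarily. Place on a line one node $s_v$ for each vertex $v$, and then three consecutive nodes $p_e,s_e,q_e$ for each edge $e$.

For each vertex $v$, let $o_0=s_v$, and let $o_1,\dots,o_r$ be the nodes $s_e$ of the edges entering $v$. Add new nodes $z_0,\dots,z_r$ at the right end of the line. Join each $o_i$ by arcs to $z_i$ and $z_{i-1}$, with indices modulo $r+1$. Finally, subdivide one arc leaving $o_0$ by the nodes $p_e,q_e$ of all edges leaving $v$, in their order on the line. Ignoring directions, the arcs belonging to $v$ form a cycle, and the cycles of different vertices are disjoint.

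Give every gap row the penalty $M\pi$. By (4), these penalties all vanish exactly when each cycle is selected entirely or not at all. A polynomially large $M$ forces this. Let $X_v\in\{0,1\}$ record the choice for the cycle of $v$.

For an edge $e=(u,v)$, give the inner row of $p_e$ the penalty $\rho$ and that of $q_e$ the penalty $\pi$. If the first row has count $t$, then $t\equiv X_u\pmod2$ and the second row has count $t+2X_v$. Together they pay

$$\rho(t)+\pi(t+2X_v)=(\gamma+\gamma')X_u+2\theta X_uX_v.$$

By pricing one arc of each cycle we can make the objective equal to

$$2\theta\Big(\sum_{(u,v)\in E}X_uX_v-\sum_vX_v\Big).$$

Its minimum is $-2\theta$ times the size of a largest independent set of $G$. Proposition 1 completes the reduction. □

**Corollary 4.1:** Theorem 1(b) holds.

**Proof:** Some $g\in\Gamma$ is not eventually alternating, and some $f\in\Gamma$ is not eventually convex. If $g$ is eventually affine on each parity class, its slopes differ. The problem is then strongly NP-hard, and a randomized pseudo-polynomial algorithm would contradict (H).

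Otherwise $g$ has anchors, by Corollary 3.1. Also $f(p)+f(p+2)<2f(p+1)$ for arbitrarily large $p$, so (6) is available for every $k$. For each fixed $k$, Proposition 2 reduces the clique problem to instances of unary length $O(|V|^C)$, with $C$ independent of $k$. Again an algorithm would contradict (H). □

The gadgets may occur only at very sparse heights, which is why the general statement uses (H). When their sizes are polynomial in $k$, Proposition 2 gives NP-hardness, as in the ring example of Section 2.

**Corollary 2.1:** For each $q\ge3$, the column-interval problem with penalty $\lceil t/q\rceil$ is strongly NP-hard.

**Proof:** The function $q\lceil(t+a)/q\rceil-t$, with $a=(-h)\bmod q$, is an anchor at height $h$. In (6), take for $p$ the least multiple of $q$ that is at least $k-2$. □

**Proposition 5:** Let $g:\mathbb Z\to\mathbb N$ be a penalty function with $g(t+2)\ne g(t)$ for some $t$. In the problem with demands, $(k,n)$-anchors can be built from $g$ with size and construction time polynomial in $n$, uniformly for $k\le n$.

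**Proof:** Translations in both directions are now allowed. It is enough to find a composite penalty that is minimized on $[-n,n]$ at 0 and not at $\pm1$ or $\pm2$. Put $h=g-\min g$, and let $Z$ be the zero set of $h$.

Suppose that neither $Z+2$ nor $Z-2$ is contained in $Z$. Then the same holds for $Z+1$ and $Z-1$, and a sum of four translates of $h$ works as in Step 5.

Suppose next that $Z+2$ is a proper subset of $Z$. The case of $Z-2$ is symmetric. Each parity class meets $Z$ in the empty set, an upward half-line or the whole class, and at least one half-line occurs.

- If $Z$ has a least element $p$, put $\chi(t)=h(p+t)$.
- Otherwise one class is contained in $Z$. Let $p$ be the first point of $Z$ in the other class, and put $\chi(t)=h(p+t)+h(p-1+t)$.

In both cases $\chi\ge0$, $\chi(0)=0$ and $\chi(t)\ge1$ for $t<0$. Thus $(n+1)\chi(t)+t$ works.

Finally, suppose that $Z+2=Z$. Since $g$ is not constant, $Z$ is one parity class, and a translate of $h$ vanishes exactly on the even integers. The restriction $g'(s)=g(2s+r)$ to the other class is not constant. Apply the preceding cases to $g'$. Either they succeed, or the minimizers of $g'$ form a parity class. In both situations we obtain a penalty built from $g'$ that is minimized at 0 and not at $\pm1$. Combine the two penalties as in Corollary 3.1. □

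**Corollary 5.1:** Theorem 2(b) holds. Indeed, one member of $\Gamma$ supplies anchors by Proposition 5, and a non-convex member supplies (6) with a fixed $p$. Proposition 2 is then a polynomial reduction from the clique problem with $k$ in the input.

## 4- Solution Techniques

In this section the penalty of element $i$, including its weight and demand, is a table $p_i(t)$ for $0\le t\le n$. Since $\Gamma$ is finite, one threshold $d$ serves for all elements. For Theorem 2 we have $d=0$. An element is *light* in a solution if its cover count is less than $d$.

### 4.1- Eventually convex penalties on an interval matrix

Add artificial elements $0$ and $m+1$, which are covered by no column and pay no penalty. We construct an acyclic network $\mathcal N$. Its nodes are $(0,\emptyset)$, $(m+1,\emptyset)$ and all pairs $(i,S)$ in which $S$ is a set of fewer than $d$ columns covering element $i$. Such a node says that $S$ is exactly the set of selected columns covering $i$. For $a<b$, there is an arc from $(a,S)$ to $(b,T)$ if $S$ and $T$ agree on the columns that cover both $a$ and $b$.

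Each arc defines a *sub-problem* on the elements $a<i<b$. Its variables are the columns lying strictly between $a$ and $b$. Every other column covering $i$ also covers $a$ or $b$, so these columns contribute a known number $o_i$ to the count of $i$.

A column covers consecutive elements. Hence the sets along any path from $(0,\emptyset)$ to $(m+1,\emptyset)$ are mutually consistent. The selections that agree with the path are obtained by making independent choices in its sub-problems.

**Proposition 6:** If all the $p_i$ are convex from $d$, the column-interval problem can be solved deterministically in time $n^{O(d)}$ times a polynomial in the input length.

**Proof:** Define the length of an arc as $c(T\setminus S)+p_b(|T|)$, plus the optimal value of its sub-problem under the constraints $t_i\ge d$ for $a<i<b$. Every path of finite length gives a selection of that cost. Conversely, the light elements of an optimal selection define a path that is no longer than its cost. A shortest path therefore solves the problem.

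To solve a sub-problem, write

$$o_i+(Ax)_i-\sum_{r=1}^{n-d}y_{ir}=d,\qquad 0\le x,y\le1.\tag{8}$$

Give $y_{ir}$ the cost $p_i(d+r)-p_i(d+r-1)$, and add the constants $p_i(d)$. These costs are non-decreasing in $r$, so (8) represents the penalties exactly. Its matrix consists of an interval matrix and negative unit columns, and is totally unimodular. Linear programming thus gives an integer optimum. □

### 4.2- Eventually convex penalties on a circular matrix

If we fix the set of selected columns covering one element, all the remaining variables are intervals on the rest of the circle. We call this *cutting the circle* at that element. The fixed columns replace each $p_i(t)$ by some $p_i(t+o_i)$, which preserves convexity or alternation from $d$.

We use the following known result⁷˒²¹. Given a graph with integer edge weights and a target value, a perfect matching of exactly that weight can be found, if one exists, in randomized time polynomial in the size of the graph and the largest absolute weight.

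**Proposition 7:** For fixed $d$, if all the $p_i$ are convex from $d$, the column-circular problem has a randomized pseudo-polynomial algorithm.

**Proof:** To find the best solution with a light element, cut the circle at each element, with each set of fewer than $d$ columns, and apply Proposition 6.

The solutions with no light element are described by the binary solutions of (8), with $o_i=0$, on the whole circle. Place a node $i$ just before each element $i$, with indices modulo $m$. Represent a column covering $a,\dots,b$ by an arc from $a$ to $b+1$, and represent $y_{ir}$ by an arc from $i+1$ to $i$. A column covering the whole circle is a loop.

A binary vector $(x,y)$ is a circulation if and only if the left side of (8) is the same for all $i$. We therefore need a cheapest binary circulation satisfying one more equation, that of row $m$. Its coefficients are $0$ and $\pm1$.

Let $B$ be the sum of the absolute arc costs. Give each arc a weight equal to its cost plus $2B+1$ times its coefficient in row $m$. A binary circulation satisfies the equation and has cost $v$ if and only if its weight is $(2B+1)d+v$, where $|v|\le B$.

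Now form a bipartite graph with vertices $e'$ and $e''$ for each arc $e$. Join $e'$ to $e''$ by an edge of weight 0, meaning that $e$ is unused. Whenever $e$ ends where $f$ starts, join $e'$ to $f''$ by an edge having the weight of $e$. Each perfect matching gives a binary circulation of the same weight, and every binary circulation arises in this way. It remains to try each $v$, repeating the matching algorithm enough times to make the total error probability small. □

**Corollary 7.1:** For fixed $d$, if all the $p_i$ are affine from $d$, the column-circular problem is solvable in deterministic polynomial time. In particular, this holds for problem (2) with no condition on its optimal solutions.

**Proof:** Cutting the circle finds the best solution in which some $t_i\le d$. Suppose instead that an optimal solution has all $t_i\ge d+1$. Let $c'_j$ be $c_j$ plus the slopes of the penalties of the elements covered by column $j$. Changing $x_j$ changes the objective by $\pm c'_j$. Hence the solution contains all columns with $c'_j<0$ and none with $c'_j>0$. Selecting exactly the columns with $c'_j\le0$ is then optimal too, so only this one further candidate has to be examined. □

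### 4.3- Eventually alternating penalties

For alternating penalties we have no linear program that imposes $t_i\ge d$ inside a sub-problem. We avoid these constraints by summing over all selections, so that incorrectly priced terms cancel.

After doubling all costs and moving the linear parts of the penalties into $c$, we have

$$p_i(t)=\beta_i(t\bmod2)\quad\text{for }t\ge d,$$

with integers $\beta_i(0)$ and $\beta_i(1)$. Let $K$ be a finite field of characteristic two, let $\xi_1,\dots,\xi_n\in K$, and let $z$ be an indeterminate. Write $\xi^x=\prod_j\xi_j^{x_j}$.

**Proposition 8:** For a column-circular matrix, the Laurent polynomial

$$Y=\sum_{x\text{ binary}}\xi^xz^{cx}\prod_i z^{\beta_i(t_i\bmod2)}$$

can be computed with a pseudo-polynomial number of operations in $K$.

**Proof:** Form an undirected multigraph $H$ on the nodes $1,\dots,m$. Each edge has one value when absent and another when present.

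- A column $j$ covering $a,\dots,b$ gives an edge joining $a$ and $b+1$, with values $1$ and $\xi_jz^{c_j}$.
- An element $i$ gives an edge $y_i$ joining $i$ and $i+1$, with values $z^{\beta_i(0)}$ and $z^{\beta_i(1)}$.

An edge set $(x,y)$ has all degrees even if and only if $t_i+y_i$ has the same parity for all $i$. Multiply by a new indeterminate $u$ the present value of $y_m$ and of each column covering element $m$. Let $Q$ be the sum, over all edge sets with even degrees, of the product of the values of all edges. The even powers of $u$ correspond to $y_i=t_i\bmod2$ for all $i$. Thus $Y$ is the sum of their coefficients in $Q$.

To compute $Q$, create a vertex for each of the two ends of every edge of $H$. Label one end with the present value of the edge and the other with 1. Join these vertices in two ways.

- Join the two ends of each edge, with weight equal to its absent value.
- Join any two ends located at the same node of $H$, with weight equal to the product of their labels.

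A perfect matching declares some edges of $H$ absent and pairs the remaining ends within each node. There is no pairing of an odd number of ends. The number of pairings of $2s$ ends is $1\cdot3\cdots(2s-1)$, which equals 1 in $K$. Hence the sum over all perfect matchings of the product of their weights is $Q$.

In characteristic two, this sum is the Pfaffian of the weighted adjacency matrix, in which parallel weights are added. The determinant of that matrix is therefore $Q^2$. It can be computed over $K[z,z^{-1},u]$ by the division-free algorithm of Berkowitz²², with all degrees pseudo-polynomially bounded. Squaring acts term by term in characteristic two, so $Q$ is recovered by halving exponents and taking square roots in $K$. □

**Proposition 9:** For fixed $d$, if all the $p_i$ are alternating from $d$, the column-circular problem has a randomized pseudo-polynomial algorithm.

**Proof:** We first compute

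$$F=\sum_{x\text{ binary}}\xi^xz^{cx}\prod_iz^{p_i(t_i)}.$$

Write $z^{p_i(t)}=z^{\beta_i(t\bmod2)}+\varepsilon_i(t)$, so that $\varepsilon_i(t)=0$ for $t\ge d$. Expanding the product gives

$$F=\sum_{R\subseteq\{1,\dots,m\}}\ \sum_x\ \xi^xz^{cx}\prod_{i\in R}\varepsilon_i(t_i)\prod_{i\notin R}z^{\beta_i(t_i\bmod2)}.\tag{9}$$

In a non-zero term every element of $R$ is light, while the other elements are unrestricted.

Suppose first that $A$ is an interval matrix. Give the arc of $\mathcal N$ from $(a,S)$ to $(b,T)$ the value

$$\varepsilon_b(|T|)\cdot\prod_{j\in T\setminus S}\xi_jz^{c_j}\cdot Y_{a,S,b,T},$$

where $\varepsilon_{m+1}(0)=1$. Here $Y_{a,S,b,T}$ is the sum of Proposition 8 for the sub-problem of the arc, with the parity of element $i$ shifted by $o_i$. It equals 1 for an empty sub-problem.

Consider the pairs $(R,x)$ in which all elements of $R$ are light. They correspond one-to-one to the paths of $\mathcal N$ together with a selection in each sub-problem along the path. Each selected column is counted once, either in a sub-problem or at the first element of $R$ that it covers. Hence (9) is the sum over all paths of the product of their arc values. One pass through the acyclic network computes this sum.

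Now let $A$ be circular. The part of (9) with $R=\emptyset$ is $Y$. Group the other terms by the least element $r$ of $R$ and by the set of fewer than $d$ selected columns covering $r$. For each group, cut the circle at $r$ and replace $\varepsilon_i$ by zero for $i<r$. Apart from the fixed factors of $r$ and its columns, what remains is a sum of the form (9) on an interval matrix. Thus $F$ is computed in pseudo-polynomial time.

Regard the coefficient of $z^v$ in $F$ as a polynomial in $\xi$. It has one distinct monomial for each selection of cost $v$, and its degree is at most $n$. Choose the $\xi_j$ independently and uniformly in $K$. By the Schwartz–Zippel lemma²³, the least exponent occurring in $F$ is the optimal value with probability at least $1-n/|K|$.

To recover a solution, examine the columns in turn, and delete a column whenever its deletion preserves the optimal value. The columns that remain form an optimal solution. This uses $n+1$ evaluations with fresh random values, so it is enough to take $|K|\ge3n(n+1)$. □

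**Corollary 9.1:** Theorems 1(a) and 2(a) hold.

**Proof:** Propositions 6, 7 and 9 and Corollary 7.1 give every statement except the deterministic algorithm for penalties of period two on an interval matrix. For that case, add an element covered by no column, construct $H$, and delete the edge of the new element. The even-degree edge sets are then exactly the pairs $(x,y)$ with $y_i=t_i\bmod2$. A cheapest such set, for weights of arbitrary sign, is found in polynomial time by the $T$-join algorithm of Edmonds and Johnson²⁴. □

## 5- The Number of Sub-problems to be Solved

The algorithms of Section 4 solve $m^{O(1)}n^{O(d)}$ sub-problems. Under the ETH, the linear dependence of the exponent on $d$ cannot be avoided, even for the simplest extension of the under-cover penalty in (2). Let $g_d(t)$ equal 1 for $t<d$ and 0 otherwise. This function is affine from $d$.

**Proposition 10:** Unless the ETH fails, no algorithm solves CISSP($\{g_d\}$) for all $d$ in time $f(d)L^{o(d)}$, where $f$ is computable and $L$ is the length of the instance written in unary.

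**Proof:** Take $k=d$. For $1\le h\le d$, the function $(h+1)g_d(t+d-h)+t$ has $h$ as its unique minimizer on $\mathbb N$, and so is an anchor. The function $2g_d(t)+t$ satisfies (5). Proposition 2 therefore transforms the question whether a graph has a clique of size $d$ into an instance of unary length polynomial in $d$ and $|V|$. Chen et al.²⁰ proved that, under the ETH, this question cannot be decided in time $f(d)|V|^{o(d)}$. □

Two matters are not settled here. We do not know whether the randomized pseudo-polynomial entries of Table 1 can all be made deterministic and polynomial. The classification also does not cover penalties that are not integer-valued or that fall below every affine function. Strictly concave penalties of these kinds form a further tractable class, since they make the objective submodular.
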